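\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\idc}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{On Joint Communication and Ranging\\ over Long Delay Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a codeword of length $n$ to a receiver over a memoryless channel, while a sensor that knows the codeword observes a noisy combination of $k$ delayed copies of it. The delays are unknown integers between $1$ and $L_n$. The channel that combines the copies may be nonlinear, and is an unknown member of a finite family. The sensor must find the delays, the channel, or a prescribed part of the two. We study the trade-off between the coding rate and the worst-case sensing error exponent, assuming a finite input alphabet with a cost constraint, a fixed $k$, no feedback, and square-integrable log-likelihood ratios. We give a single-letter characterization of the rate-exponent region whenever $L_n\to\infty$ and $L_n/n\to0$, under both the minimax and the Neyman-Pearson criteria. The exponent of a codeword depends on its correlations of order up to $2k+1$, yet in this regime no design of these correlations improves on time-sharing between i.i.d.\ random codes. For a fixed window $L$ the possible gain is $O(1/\sqrt{\log L})$, and for some channels it is at least of order $1/\log L$. In contrast to the delay-free problem, time-sharing can be essential.
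\end{abstract}

\section{Introduction}
\label{sec:intro}
Three terminals take part in the problem studied here: a transmitter, a receiver and a sensor. The transmitter maps a message $M$ to a codeword $x^n$, and the receiver tries to recover $M$ from the output $Z^n$ of a memoryless channel. The sensor is told $M$. At time $i$ it observes a noisy function $Y_i$ of the symbols
\[
x_i,\ x_{i-\tau_1},\ \ldots,\ x_{i-\tau_k},
\]
where the delays $\tau=(\tau_1,\ldots,\tau_k)$ are unknown and stay fixed during the transmission. The law of $Y_i$ given these symbols is also unknown, and is indexed by a \emph{class} $a$ from a finite set. The sensor has to report some feature of the \emph{scene} $\theta=(a,\tau)$, such as the set of delays, the smallest delay, or the class alone.

This models a radar or lidar that uses a data signal as its probe. Each delay is the range of a target, and the undelayed symbol is leakage from the transmitter. The class lists the targets that are present, with their quantized reflectivities, directions and velocities.

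With $k=0$ and two classes we obtain the channel discrimination problem of Wu and Joudeh \cite{WJ}. Their solution rests on the fact that the sensing exponent of a codeword depends only on its type. This fails once delays are present. The words $0101\cdots01$ and $0\cdots01\cdots1$ have the same type as a typical sequence of fair coin tosses, but the first cannot tell delay $1$ from delay $3$, and the second can hardly tell delay $1$ from delay $2$. What matters now is the correlation structure of the codeword, which is the subject of radar waveform design. We ask how much can be gained by designing this structure, and what it costs in rate.

\subsection{Related work}
The trade-off between a coding rate and the error exponent for detecting a fixed state was studied by Joudeh and Willems \cite{JW} for on-off states. It was characterized for pairs of discrete memoryless channels in \cite{WJ,WJ2}, and for finitely many states by Chang, Wang, Erdo\u{g}an and Bloch \cite{Chang}, who also gave inner bounds for closed-loop and bistatic operation. Sequential, variable-length and quantum versions appear in \cite{ChangSeq,PA,Quantum}. In these works the sensing channel is memoryless, so the order of the symbols in a fixed-length codeword plays no role. The same is true of the capacity-distortion formulation with i.i.d.\ states \cite{AKWC}. To our knowledge, no exact rate-exponent region was available for general channels with unknown delays.

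Sensing with data signals has mostly been assessed by other measures. These include estimation rates \cite{Bliss}, Cram\'er-Rao bounds \cite{Xiong}, and the sidelobes of particular coded or modulated signals \cite{Aditya,Liu}. The observation that random data has small sidelobes, made for coded signals in \cite{Aditya}, also underlies our achievability proof. Reliable ranging by a sensor that does not know the data is studied in \cite{Yu}.

Our converse is related to the theory of zero-rate codes, because the shifts of one codeword form a small code for the sensing channel. The zero-rate reliability function was found by Shannon, Gallager and Berlekamp \cite{SGB}. It is also known that any large family of sequences contains a few whose joint type is close to a mixture of i.i.d.\ laws. This is proved by Ramsey-type arguments; see Koml\'os \cite{Komlos}, Zhang-Budkuley-Jaggi \cite{ZBJ} and Bondaschi-Dalai \cite{BD}. Such results bound the exponent of each codeword. Here we must also show that the same mixture bounds the rate of the whole codebook over a different noisy channel.

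\subsection{Contribution}
All our results assume a finite input alphabet, a fixed number of echoes, finitely many classes, integer delays, no feedback, and square-integrable log-likelihood ratios (Section \ref{sec:setting}).

The main result is a single-letter formula for the rate-exponent region when the delay window $L_n$ tends to infinity and is $o(n)$ (Theorem \ref{thm:main}, Section \ref{sec:tradeoff}). For some auxiliary variable $U$, the rate is at most $I(X;Z|U)$. The exponent is at most the smallest Chernoff information between two scenes that must be told apart, computed as if the symbols at different delays were i.i.d.\ given $U$. Hence time-shared random codes are optimal at every rate. Even at rate zero, no specially designed sequence has a better exponent. The variable $U$ has no counterpart in \cite{WJ} and cannot be removed in general. For a saturating sensor, plain time division between communication and sensing becomes optimal as the number of targets grows (Example \ref{ex:or}).

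The converse replaces each codeword by a moving average of itself, with weights that maximize a sum of an entropy and an energy. We show that drawing independent symbols from this average loses asymptotically nothing in exponent and nothing in rate. The argument is quantitative. For a fixed window $L$, the region lies within $O(1/\sqrt{\log L})$ of the single-letter one, and Example \ref{ex:slow} shows that the gap can be of order at least $1/\log L$.

The same argument shows that random codes with independent symbols are optimal for every growing window, including windows proportional to $n$ (Theorem \ref{thm:all}). That description is not single-letter. For stationary, pairwise reversible channels and symmetric tasks, we obtain a single-letter region for the full window too (Theorem \ref{thm:rev}). Finally, we prove the Neyman-Pearson counterparts of these results (Theorem \ref{thm:np}, Section \ref{sec:np}).

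\subsection{Notation}
Logarithms are natural. The point mass at $x$ is $1_x$, and $\otimes$ denotes a product of distributions. We write $I(P)$ for the mutual information across $P_{Z|X}$ with input distribution $P$, which is continuous and concave in $P$. Entropy is $H(\cdot)$, and $H(p)$ is the binary entropy when $p$ is a number. We set $p\ast q\triangleq p(1-q)+q(1-p)$.

\section{Problem Setting}
\label{sec:setting}
The input alphabet $\cX$ is finite. Each of $\mathcal{Y}$ and $\mathcal{Z}$ is a finite set or a Euclidean space. The channel $P_{Z|X}$ to the receiver is stationary and memoryless. Every codeword must satisfy $\frac1n\sum_i b(x_i)\le B$, where $b:\cX\to\mathbb{R}_+$ and $B>\min_x b(x)$.

Fix an integer $k\ge0$ and a finite set $\mathcal{A}$ of classes, and put $m\triangleq2k$. A scene is a pair $\theta=(a,\tau)$, where $a\in\mathcal{A}$ and $\tau_1,\ldots,\tau_k$ are distinct positive integers. Let $\Theta_L$ be the set of scenes with all delays at most $L$. At blocklength $n$ the scene lies in $\Theta_{L_n}$, where $\max\{m,1\}\le L_n<n$. In particular $|\Theta_{L_n}|\le|\mathcal{A}|n^k$.

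To allow for Doppler shifts, we divide the block into a fixed number $J$ of slots and let $\sigma(i)\triangleq\lceil Ji/n\rceil$ be the slot of position $i\in\{1,\ldots,n\}$. The channel, for instance the phase of an echo, may change from one slot to the next. The stationary case is $J=1$. Given $x^n$ and $\theta$, the observations are independent, with
\begin{equation}
\label{eq:model}
Y_i\sim W_a\big(\cdot\mid\sigma(i),x_i,x_{i-\tau_1},\ldots,x_{i-\tau_k}\big).
\end{equation}
A class with fewer than $k$ targets ignores some arguments. Positions are read modulo $n$, as with a cyclic prefix.

Only finitely many output laws occur in \eqref{eq:model}. We assume that any two of them, with densities $p$ and $p'$, are mutually absolutely continuous and satisfy $\int p\log^2(p'/p)<\infty$. This covers finite channels with positive entries, as in \cite{WJ}, and additive Gaussian noise. Let $\kappa$ be the largest divergence between two of these laws. The inequalities of H\"older and Jensen give
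\begin{equation}
\label{eq:kappa}
0\le-\log\int p^{1-s}p'^{\,s}\le\kappa,\qquad s\in[0,1].
\end{equation}
The tilted density proportional to $p^{1-s}p'^{\,s}$ is therefore at most $e^{\kappa}(p+p')$. So there is a constant $\Gamma\ge1$ that bounds the second moment of $\log(p'/p)$ under every such tilted density.

\subsection{Codes and error probabilities}
The sensor must output $g(\theta)$, where the function $g$ is called the \emph{task}. Two scenes \emph{conflict} if $g(\theta)\ne g(\theta')$. We assume that whether two scenes conflict is unchanged when the delays occurring in them are relabeled by a common strictly increasing map. The task is \emph{symmetric} if the same holds for every injective map. Reporting the class, the set of delays, or the set of targets with their delays and attributes are symmetric tasks. Reporting the smallest delay is admissible, but not symmetric for $k\ge2$. Let $\mathcal{D}$ be the set of conflicting pairs in $\Theta_m$, which we assume to be nonempty.

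A code consists of a message set $\mathcal{M}_n$, a codeword for each message, and a decoder from $\mathcal{Z}^n$ to $\mathcal{M}_n$. The codebook is denoted by $\mathcal{C}_n$.

\emph{Decoding error:} $P_{\mathrm{e},n}$ is the largest conditional probability of a decoding error over all messages.

\emph{Sensing error:} Following \cite{WJ}, we ask for a guarantee that holds for every codeword and every scene:
\begin{equation}
\varepsilon_n(x^n)\triangleq\inf_{\psi}\max_{\theta\in\Theta_{L_n}}\Prb\big[\psi(Y^n)\ne g(\theta)\mid\theta,x^n\big],
\qquad
\varepsilon_n\triangleq\max_{x^n\in\mathcal{C}_n}\varepsilon_n(x^n).
\end{equation}
The estimator $\psi$ may depend on $x^n$ and may be randomized.

\subsection{Rate-Exponent region}
\begin{definition}
Fix the sequence $(L_n)$. A non-negative pair $(R,E)$ is achievable if some sequence of codes has $P_{\mathrm{e},n}\to0$,
\[
\liminf_{n\to\infty}\frac1n\log|\mathcal{M}_n|\ge R
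\quad\text{and}\quad
\liminf_{n\to\infty}\frac1n\log\frac1{\varepsilon_n}\ge E.
\]
We write $\cR$ for the closure of the set of achievable pairs.
\end{definition}

\subsection{Types and profiles}
A \emph{profile} is a sequence $\pi=(\pi_1,\ldots,\pi_n)$ of distributions on $\cX$. Its rate and cost are
\[
R_n(\pi)\triangleq\frac1n\sum_{i=1}^nI(\pi_i),
\qquad
b_n(\pi)\triangleq\frac1n\sum_{i=1}^n\E_{\pi_i}[b(X)].
\]
Let $\cV\triangleq\{1,\ldots,J\}\times\cX^{m+1}$. For a vector of lags $t=(t_0,\ldots,t_m)\in\mathbb{Z}^{m+1}$, define a distribution on $\cV$ by
\begin{equation}
\label{eq:Q}
\sQ_{\pi,t}\triangleq\frac1n\sum_{i=1}^n1_{\sigma(i)}\otimes\pi_{i-t_0}\otimes\cdots\otimes\pi_{i-t_m}.
\end{equation}
We identify a word $x^n$ with the profile $(1_{x_1},\ldots,1_{x_n})$. Then $\sQ_{x^n,t}$ is the joint type of the slot index and $m+1$ shifts of $x^n$. We use two sets of lag vectors:
\[
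\cT_n\triangleq\{t:0=t_0<t_1<\cdots<t_m\le L_n\},
\qquad
\bar\cT_n\triangleq\{t:0=t_0\le t_1\le\cdots\le t_m\le L_n\}.
\]
For a distribution $\nu$ on $\{0,\ldots,n-1\}$, the \emph{moving average} $\sA_\nu x^n$ is the profile whose $i$th entry is $\sum_f\nu(f)1_{x_{i-f}}$. It has the same cost as $x^n$.

\section{Sensing Exponent}
\label{sec:exponent}
We begin with the exponent of a given codeword. Each scene $\theta=(a,\tau)\in\Theta_m$ defines a channel with input $v=(\sigma,\xi_0,\ldots,\xi_m)\in\cV$, namely $W_\theta(\cdot|v)\triangleq W_a(\cdot|\sigma,\xi_0,\xi_{\tau_1},\ldots,\xi_{\tau_k})$. For a distribution $Q$ on $\cV$, let
\begin{equation}
\label{eq:C}
\sC(Q)\triangleq\min_{(\theta,\theta')\in\mathcal{D}}\ \max_{s\in[0,1]}\ -\sum_{v\in\cV}Q(v)\log\int W_\theta(y|v)^{1-s}W_{\theta'}(y|v)^s .
\end{equation}
The inner maximum is the conditional Chernoff information of \cite{WJ}. By \eqref{eq:kappa},
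\begin{equation}
\label{eq:lip}
0\le\sC(Q)\le\kappa
\quad\text{and}\quad
|\sC(Q)-\sC(Q')|\le\kappa\|Q-Q'\|_1.
\end{equation}
For words and for profiles, respectively, we set
\begin{equation}
\label{eq:En}
E_n(x^n)\triangleq\min_{t\in\cT_n}\sC(\sQ_{x^n,t}),
\qquad
\bar E_n(\pi)\triangleq\min_{t\in\bar\cT_n}\sC(\sQ_{\pi,t}).
\end{equation}
The second minimum allows equal lags, which in \eqref{eq:Q} produce independent draws from the same distribution.

\begin{theorem}
\label{thm:word}
Uniformly in $L_n$ and $x^n$,
\[
\frac1n\log\frac1{\varepsilon_n(x^n)}=E_n(x^n)+O(n^{-1/2}).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:word}}
Two scenes use at most $m$ delays between them. Hence the conflicting pairs in $\Theta_{L_n}$ are exactly those obtained from some $(\theta,\theta')\in\mathcal{D}$ by the relabeling $j\mapsto t_j$, with $t\in\cT_n$. If $p$ and $p'$ are the densities of $Y^n$ under such a pair, then
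\begin{equation}
\label{eq:mu}
\mu(s)\triangleq\log\int p^{1-s}p'^{\,s}
=n\sum_v\sQ_{x^n,t}(v)\log\int W_\theta(y|v)^{1-s}W_{\theta'}(y|v)^s.
\end{equation}
Thus $nE_n(x^n)$ is the smallest value of $-\min_s\mu(s)$ over all conflicting pairs. The rest is the classical tilting argument \cite{SGB}.

\subsubsection{Achievability}
Let the sensor apply $g$ to a maximum likelihood scene. It errs only if some scene that conflicts with the true one has $p'(Y^n)\ge p(Y^n)$. For each such scene this has probability at most $e^{\mu(s)}$, for every $s\in[0,1]$. Therefore $\varepsilon_n(x^n)\le|\mathcal{A}|n^ke^{-nE_n(x^n)}$.

\subsubsection{Converse}
Take a pair that attains $E_n(x^n)$. The errors of any estimator under these two scenes sum to at least $\int\min\{p,p'\}$. If $p=p'$ we are done. Otherwise $\mu$ vanishes at $0$ and $1$ and is negative in between, so it has an interior minimizer $s_0$. Under the product density $\tilde p=p^{1-s_0}p'^{\,s_0}e^{-\mu(s_0)}$, the variable $\Lambda=\log(p'/p)$ has mean $\mu'(s_0)=0$ and variance at most $n\Gamma$. Since $\min\{p,p'\}\ge\tilde p\,e^{\mu(s_0)-|\Lambda|}$, Jensen's inequality gives
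\[
2\varepsilon_n(x^n)\ge e^{\mu(s_0)}\E_{\tilde p}\big[e^{-|\Lambda|}\big]\ge e^{-nE_n(x^n)-\sqrt{n\Gamma}}.
\]
This proves Theorem \ref{thm:word}.

The proof also shows that the cyclic convention is immaterial when $L_n=o(n)$. Putting any other known symbols before the start of the block changes each type in \eqref{eq:mu} by at most $2L_n/n$ in $\ell_1$ norm.

\section{Communication-Ranging Trade-off}
\label{sec:tradeoff}
A \emph{design} consists of a finite random variable $U$, a function $S$ of $U$ that is uniform on $\{1,\ldots,J\}$, and a conditional distribution $P_{X|U}$ with $\E[b(X)]\le B$. Given $U$, let $X_0,\ldots,X_m$ be i.i.d.\ with law $P_{X|U}$. Let $\cR^\star$ be the set of non-negative pairs $(R,E)$ that satisfy
\begin{align}
R&\le I(X;Z|U),\label{eq:mainR}\\
E&\le\sC(P_{SX_0\cdots X_m})\label{eq:mainE}
\end{align}
for some design, where $Z$ is the output of $P_{Z|X}$ with input $X$.

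The pair $\big(I(X;Z|U),P_{SX_0\cdots X_m}\big)$ belongs to the compact set
\[
\mathcal{K}\triangleq\operatorname{conv}\big\{\big(I(P),\,1_\sigma\otimes P^{\otimes(m+1)}\big):\ 1\le\sigma\le J,\ P\text{ a distribution on }\cX\big\}.
\]
Conversely, each point of $\mathcal{K}$ with a uniform slot marginal and cost at most $B$ comes from a design. Hence $\cR^\star$ is compact, and by Carath\'eodory's theorem $U$ needs at most $|\cV|+1$ values.

\begin{theorem}
\label{thm:main}
In the setting of Section \ref{sec:setting}, if $L_n\to\infty$ and $L_n/n\to0$, then $\cR=\cR^\star$. More precisely:
\begin{enumerate}
\item If $L_n/n\to0$, then $\cR^\star\subseteq\cR$.
\item If $L_n\ge L\ge2$ for all large $n$, then every point of $\cR$ is within distance $c/\sqrt{\log L}$ of $\cR^\star$, where $c$ depends only on $k$, $J$, $|\cX|$ and $\kappa$.
\end{enumerate}
\end{theorem}

For $k=0$ and $J=1$, the bound \eqref{eq:mainE} depends only on $P_X$, so $U$ can be dropped. With two classes this is the region of \cite{WJ}. The next case is the ranging of one target.

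\begin{corollary}
\label{cor:one}
Let $k=J=1$, let there be one class with $Y_i\sim W(\cdot|x_{i-\tau})$, and let the task be to find $\tau$. Put $d(x,x')\triangleq-\log\int\sqrt{W(y|x)W(y|x')}$. If $L_n\to\infty$ and $L_n/n\to0$, then $\cR$ consists of the non-negative pairs with
\[
R\le I(X;Z|U),\qquad E\le\E[d(X_1,X_2)]
\]
for some design. If $P\mapsto\sum_{x,x'}P(x)P(x')d(x,x')$ is concave, then $U$ may be taken constant and the condition $L_n/n\to0$ is not needed.
\end{corollary}
\begin{IEEEproof}
The pair $(X_1,X_2)$ is exchangeable. The function of $s$ in \eqref{eq:C} is therefore symmetric about $1/2$, and being concave it is maximized there. Under the concavity assumption, Jensen's inequality removes $U$. Part 2 of Theorem \ref{thm:main} then gives the converse for any growing window, and Lemma \ref{lem:ach} below, with a constant profile, gives achievability.
\end{IEEEproof}

The concavity assumption holds for binary inputs and for additive Gaussian noise. For finite $\mathcal{Y}$ and no cost constraint, the largest exponent in Corollary \ref{cor:one} is the zero-rate reliability of $W$ \cite{SGB}. If this exponent is positive and the rows of $P_{Z|X}$ are distinct, it is attained at a positive rate, because $X$ cannot then be a function of $U$.

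In the next three examples $L_n\to\infty$ and $L_n/n\to0$. In the binary ones $J=1$, there is no cost constraint, and $P_{Z|X}$ is a binary symmetric channel with crossover probability $p$. The sensing noise $N_i$ is Bernoulli with parameter $q$, and $0<p,q<1/2$. We write $d\triangleq-\log(2\sqrt{q(1-q)})$ and $\rho_U\triangleq\Prb[X=1|U]$, so that \eqref{eq:mainR} reads $R\le\E[H(\rho_U\ast p)]-H(p)$.

\begin{example}
\label{ex:binary}
Suppose that $Y_i=x_{i-\tau}\oplus N_i$ and the task is to find $\tau$. Then $E\le2d\,\E[\rho_U(1-\rho_U)]$. Uniform inputs maximize both bounds, so $\cR$ is a rectangle.

Suppose instead that $Y_i=x_{i-\tau}\oplus a\oplus N_i$ and the task is to find $a\in\{0,1\}$. With a known delay, every codeword has exponent $d$ and there is no trade-off \cite[Example 2]{WJ}. With an unknown delay, the hardest pair of scenes has two different delays, and $E\le d\,\E[1-2\rho_U(1-\rho_U)]$. The exponent now falls from $d$ at rate zero to $d/2$ at capacity.
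\end{example}

\begin{example}
Let $\cX$ be a finite set of complex vectors, and let
\[
Y_i=\sum_{l=0}^kG_{a,l,\sigma(i)}\,x_{i-\tau_l}+N_i,\qquad\tau_0=0,
\]
with standard complex Gaussian noise. The matrices $G_{a,l,\sigma}$ carry the gains, directions and Doppler phases. For a pair in $\mathcal{D}$, let $\Delta_{j,\sigma}$ be the difference between the two matrices at delay $j$ in slot $\sigma$, where an unused delay has the zero matrix. If $\bar x_U$ and $K_U$ are the conditional mean and covariance of $X$, then \eqref{eq:mainE} becomes
\[
E\le\frac14\min_{\mathcal{D}}\E\bigg[\sum_{j=0}^m\operatorname{tr}\big(\Delta_{j,S}K_U\Delta_{j,S}^{\mathsf H}\big)+\Big\|\sum_{j=0}^m\Delta_{j,S}\,\bar x_U\Big\|^2\bigg].
\]
Only the first two conditional moments of the constellation affect the exponent.
\end{example}

\begin{example}
\label{ex:or}
A sensor that saturates on any echo observes $Y_i=(x_{i-\tau_1}\vee\cdots\vee x_{i-\tau_k})\oplus N_i$ and must find the set of delays. If two delay sets share $k-j$ elements, their noiseless outputs differ with probability $2(1-\rho)^k(1-(1-\rho)^j)$ given $\rho_U=\rho$. The worst case is $j=1$, so
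\[
E\le2d\,\E[\rho_U(1-\rho_U)^k].
\]
The largest exponent is $E_{\max}=2dk^k/(k+1)^{k+1}\ge2d/(e(k+1))$, and the largest rate is $R_{\max}=\log2-H(p)$. A value $\rho\le2(\log k)/k$ has rate $O((\log k)/k)$. Any larger value has exponent at most $2d/k^2$. Hence every point of $\cR$ satisfies
\[
\frac R{R_{\max}}+\frac E{E_{\max}}\le1+O\Big(\frac{\log k}k\Big).
\]
Time division between $\rho=1/2$ and $\rho=1/(k+1)$ achieves the whole line on which the left side equals $1$. It is therefore asymptotically optimal as $k\to\infty$. With a constant $U$, on the other hand, one of the two fractions is always $O((\log k)/k)$.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Achievability}
We first treat arbitrary profiles and windows.

\begin{lemma}
\label{lem:ach}
Let $R,E\ge0$, and let $\pi^{(n)}$ be profiles such that
\begin{equation}
\label{eq:profiles}
\limsup_{n\to\infty}b_n(\pi^{(n)})\le B,\qquad
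\liminf_{n\to\infty}R_n(\pi^{(n)})\ge R,\qquad
\liminf_{n\to\infty}\bar E_n(\pi^{(n)})\ge E.
\end{equation}
Then $(R,E)\in\cR$.
\end{lemma}
\begin{IEEEproof}
Fix $\delta\in(0,1)$ and a cheapest letter $x_*$, and put $\pi_i=(1-\delta)\pi_i^{(n)}+\delta1_{x_*}$. Then $\limsup b_n(\pi)<B$. By concavity $R_n(\pi)\ge(1-\delta)R-o(1)$, and by \eqref{eq:lip} we have $\bar E_n(\pi)\ge E-2\kappa(m+1)\delta-o(1)$.

Draw $X^n$ with independent symbols $X_i\sim\pi_i$. For $t\in\cT_n$ the positions $i-t_0,\ldots,i-t_m$ are distinct modulo $n$, so $\E[\sQ_{X^n,t}]=\sQ_{\pi,t}$. Call $X^n$ \emph{regular} if, for all $t\in\cT_n$, each entry of $\sQ_{X^n,t}$ is within $n^{-1/3}$ of its mean. Changing one symbol changes an entry by at most $(m+1)/n$. By the bounded differences inequality \cite[Theorem 6.2]{BLM},
\[
\Prb[X^n\text{ is not regular}]\le2|\cV|n^m\exp\big(-2n^{1/3}/(m+1)^2\big)\to0.
\]
For large $n$, a regular word meets the cost constraint and has $E_n(X^n)\ge\bar E_n(\pi)-o(1)$.

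Now draw $\lceil e^{nR'}\rceil$ such words independently, where $R'=\max\{(1-\delta)R-\delta,0\}$. If $R'=0$ there is nothing to decode. Otherwise, Shannon's random coding bound \cite[Theorem 2]{PPV} shows that the expected average decoding error is at most
\[
\Prb\Big[\sum_{i=1}^n\imath_i\le\log\lceil e^{nR'}\rceil+\frac{n\delta}2\Big]+e^{-n\delta/2},
\qquad
\imath_i\triangleq\log\frac{P_{X_i|Z_i}(X_i|Z_i)}{\pi_i(X_i)}.
\]
The $\imath_i$ are independent with means $I(\pi_i)$. Their variances are uniformly bounded, since $\sum_xP(x)\log^2P(x)\le|\cX|$ for every distribution $P$. So the bound vanishes by Chebyshev's inequality.

There is thus a codebook for which the average error and the fraction of irregular words sum to some $\gamma_n\to0$. Discard the irregular words and those with error above $\sqrt{\gamma_n}$. This removes a vanishing fraction of the messages. By Theorem \ref{thm:word}, the remaining code has rate $R'$ and exponent at least $E-2\kappa(m+1)\delta$. Finally let $\delta\to0$.
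\end{IEEEproof}

Given a design, divide each slot $\sigma$ into runs of consecutive positions, one for each value $u$ with $S(u)=\sigma$, of length $nP_U(u)+O(1)$. Put $\pi_i=P_{X|U=u}$ on the run of $u$. For every $t\in\bar\cT_n$, all but $O(L_n)$ positions $i$ have $i-t_0,\ldots,i-t_m$ in the same run. Consequently
\[
\max_{t\in\bar\cT_n}\|\sQ_{\pi,t}-P_{SX_0\cdots X_m}\|_1=O(L_n/n).
\]
Also $R_n(\pi)\to I(X;Z|U)$ and $b_n(\pi)\to\E[b(X)]$. If $L_n/n\to0$, Lemma \ref{lem:ach} and \eqref{eq:lip} now give part 1.

\subsubsection{Converse}
We will turn a codebook into a profile by taking a moving average of one of its words. Uniform weights do not suffice for this argument. The Chernoff information is convex in the joint type, so averaging types over lags can lower it. We need weights under which the joint type is nearly constant, and which are still spread over many lags. The next lemma finds them by a variational argument. Reweighting a measure to make its covariance small is in the spirit of mean-field decompositions \cite{Eldan}.

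\begin{lemma}
\label{lem:weights}
Let $2\le\ell\le n$. To each $x^n$ one can assign a distribution $\nu$ on $\{0,\ldots,\ell-1\}$ with the following properties.
\begin{enumerate}
\item At most $(n+1)^\ell$ different distributions are used.
\item $\max_f\nu(f)\le\ell^{-1/2}$.
\item If $F=(F_0,\ldots,F_m)$ has i.i.d.\ entries with law $\nu$, and $\pi=\sA_\nu x^n$, then for every $t\in\mathbb{Z}^{m+1}$,
\begin{equation}
\label{eq:conc}
\E\|\sQ_{x^n,t+F}-\sQ_{\pi,t}\|_1\le\eta_\ell\triangleq|\cV|\sqrt{\frac{2(m+1)}{\log\ell}}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For real functions of $(i,\xi)\in\{1,\ldots,n\}\times\cX$, use the inner product $\langle\bu,\bw\rangle=\frac1n\sum_{i,\xi}\bu(i,\xi)\bw(i,\xi)$. Let $\bu_f(i,\xi)=\idc{x_{i-f}=\xi}$. Then $\langle\bu_f,\bu_{f'}\rangle\in[0,1]$ is the fraction of positions at which $x^n$ agrees with its shift by $|f-f'|$. Choose $\nu$ to maximize
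\begin{equation}
\label{eq:Phi}
\Phi(\nu)\triangleq H(\nu)+\frac{\log\ell}4\,\Big\|\sum_f\nu(f)\bu_f\Big\|^2.
\end{equation}
The function $\Phi$ depends on $x^n$ only through $\ell$ agreement counts. Fixing one maximizer for each value of these counts gives property 1.

The entropy has infinite inward slope at the boundary of the simplex, so $\nu$ has full support. Write $\bar\bu=\sum_f\nu(f)\bu_f$. The first-order condition is
\[
\nu(f)\propto\exp\Big(\frac{\log\ell}2\langle\bu_f,\bar\bu\rangle\Big).
\]
Any two weights are thus within a factor $\sqrt\ell$ of each other. The smallest is at most $1/\ell$, which gives property 2.

Next let $h$ be a function of the lag with $\E_\nu[h]=0$. The second derivative of $\Phi((1+\epsilon h)\nu)$ at $\epsilon=0$ cannot be positive, that is,
\begin{equation}
\label{eq:second}
\frac{\log\ell}2\,\big\|\E_\nu[h(f)\bu_f]\big\|^2\le\E_\nu[h(f)^2].
\end{equation}
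For any $\bw$, take $h(f)=\langle\bu_f-\bar\bu,\bw\rangle$. Then $\E_\nu[h^2]=\langle\E_\nu[h(f)\bu_f],\bw\rangle$, so the Cauchy-Schwarz inequality and \eqref{eq:second} yield
\begin{equation}
\label{eq:var}
\Var_{f\sim\nu}\langle\bu_f,\bw\rangle\le\frac{2\|\bw\|^2}{\log\ell}.
\end{equation}

The entry of $\sQ_{x^n,t+F}$ at $v=(\sigma,\xi_0,\ldots,\xi_m)$ is
\[
\frac1n\sum_{i=1}^n\idc{\sigma(i)=\sigma}\prod_{j=0}^m\bu_{F_j}(i-t_j,\xi_j).
\]
By independence its mean is $\sQ_{\pi,t}(v)$. When all lags except $F_j$ are fixed, it has the form $\langle\bu_{F_j},\bw\rangle$, where $\bw$ takes values in $\{0,1\}$ and vanishes unless $\xi=\xi_j$. In particular $\|\bw\|\le1$. The Efron-Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by the sum of its expected variances in each variable. By \eqref{eq:var}, each entry therefore has variance at most $2(m+1)/\log\ell$. Summing the standard deviations over $v$ proves \eqref{eq:conc}.
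\end{IEEEproof}

For the word $0101\cdots01$ and large $\ell$, the maximizer of \eqref{eq:Phi} puts almost all its mass on lags of one parity. The moving average then stays close to the word itself, and is not mistaken for a sequence of fair coins. We now show that in general it retains the exponent.

\begin{lemma}
\label{lem:exp}
Suppose that $\ell\ge\max\{2,(m+1)^4\}$ and $(m+1)\ell\le L_n$. With $\nu$ as in Lemma \ref{lem:weights},
\[
\bar E_n(\sA_\nu x^n)\ge E_n(x^n)-2\kappa\,(m+1)!\,\eta_\ell-\frac{2\kappa J\ell}n.
\]
\end{lemma}
\begin{IEEEproof}
Put $\pi=\sA_\nu x^n$ and fix $t\in\bar\cT_n$. We first choose a strict ordering of lags $f_0,\ldots,f_m\in\{0,\ldots,\ell-1\}$ which ensures that the vector $t'$ with entries $t'_j=t_j+f_j-f_0$ belongs to $\cT_n$.
\begin{itemize}
\item If every gap $t_{j+1}-t_j$ is less than $\ell$, take $f_0<\cdots<f_m$. Then $t'$ is strictly increasing and $t'_m\le(m+1)\ell\le L_n$.
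\item If $t_{j+1}-t_j\ge\ell$ for some $j$, take $f_{j+1}<\cdots<f_m<f_0<\cdots<f_j$. Then $t'$ is strictly increasing on each side of this gap and across it, and $t'_m<t_m\le L_n$.
\end{itemize}
Two entries of $F$ coincide with probability at most $\binom{m+1}2\ell^{-1/2}\le1/2$. By symmetry, $F$ has the chosen ordering with probability at least $1/(2(m+1)!)$. It follows from \eqref{eq:conc} that some $f$ with this ordering satisfies
\[
\|\sQ_{x^n,t+f}-\sQ_{\pi,t}\|_1\le2(m+1)!\,\eta_\ell.
\]
Subtracting $f_0$ from all lags only shifts the slot index relative to the symbols, and this affects at most $J\ell$ positions. Hence $\|\sQ_{x^n,t'}-\sQ_{x^n,t+f}\|_1\le2J\ell/n$. Since $\sC(\sQ_{x^n,t'})\ge E_n(x^n)$, the claim follows from \eqref{eq:lip}.
\end{IEEEproof}

The moving average also retains the rate. The covering step in the next proof is Shearer's argument \cite{CGFS}, applied to mutual information.

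\begin{lemma}
\label{lem:rate}
For any random input $X^n$, any fixed distribution $\nu$ on $\{0,\ldots,n-1\}$ and any integer $K\ge1$,
\begin{equation}
\label{eq:rate}
\frac1nI(X^n;Z^n)\le\E\big[R_n(\sA_\nu X^n)\big]+\frac{|\cX|\log(K+1)}K+K^2\max_f\nu(f)\log|\cX|.
\end{equation}
If $\nu$ is uniform on $K$ lags, the last term can be omitted.
\end{lemma}
\begin{IEEEproof}
If $V$ is a collection of outputs other than $Z_l$, then $I(X_l;Z_l|V)=I(X_l;Z_l)-I(V;Z_l)$, which can only decrease as $V$ is enlarged. For any set $A$ of positions, the chain rule thus gives
\[
I(X_A;Z_A)=\sum_{l\in A}I\big(X_l;Z_l\mid Z_{A\cap\{1,\ldots,l-1\}}\big)\ge\sum_{l\in A}I(X_l;Z_l|Z^{l-1}).
\]
Suppose first that $\nu$ is uniform on $K$ lags, and let $A_i=\{i-f:\nu(f)>0\}$. Every position lies in exactly $K$ of the sets $A_1,\ldots,A_n$, so
\begin{equation}
\label{eq:shearer}
K\,I(X^n;Z^n)\le\sum_{i=1}^nI(X_{A_i};Z_{A_i}).
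\end{equation}
The $i$th entry $\Pi_i$ of $\sA_\nu X^n$ is the type of $X_{A_i}$, and takes at most $(K+1)^{|\cX|}$ values. Given $\Pi_i$, the marginals of the symbols in $A_i$ average to $\Pi_i$. Memorylessness and concavity then give
\[
I(X_{A_i};Z_{A_i})\le H(\Pi_i)+I(X_{A_i};Z_{A_i}|\Pi_i)\le|\cX|\log(K+1)+K\,\E[I(\Pi_i)].
\]
With \eqref{eq:shearer}, this proves the uniform case.

For general $\nu$, draw $K$ lags i.i.d.\ from $\nu$, independently of $X^n$, and let $\hat\nu$ be their empirical distribution. If they are distinct, apply the uniform case to $\hat\nu$. Otherwise use $\frac1nI(X^n;Z^n)\le\log|\cX|$. The second case has probability at most $K^2\max_f\nu(f)$. Now average over the lags. Since $\E[\hat\nu]=\nu$, and $R_n(\sA_{\hat\nu}x^n)$ is non-negative and concave in $\hat\nu$, we obtain \eqref{eq:rate}.
\end{IEEEproof}

We can now prove part 2. Let $(R,E)$ be achievable and put $\ell=\lfloor L/(m+1)\rfloor$. We may assume that $\ell\ge\max\{2,(m+1)^4\}$. Smaller values of $L$ are covered by enlarging $c$, because $R\le\log|\cX|$ and $E\le\kappa$.

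By Lemma \ref{lem:weights}, a fraction at least $(n+1)^{-\ell}$ of the messages have codewords with one and the same $\nu$. Let $X^n$ be the codeword of a message drawn uniformly from these. Fano's inequality gives $\frac1nI(X^n;Z^n)\ge R-o(1)$. Lemma \ref{lem:rate} with $K=\lceil\ell^{1/6}\rceil$ then shows that one of these codewords, say $x^n$, has
\[
R_n(\sA_\nu x^n)\ge R-O(\ell^{-1/6}\log\ell)-o(1).
\]
By Theorem \ref{thm:word}, every codeword has $E_n(x^n)\ge E-o(1)$. Applying Lemma \ref{lem:exp}, we find that the profile $\pi=\sA_\nu x^n$ satisfies
\begin{equation}
\label{eq:conv}
b_n(\pi)\le B,\qquad
R_n(\pi)\ge R-\frac{c'}{\sqrt{\log L}}-o(1),\qquad
\bar E_n(\pi)\ge E-\frac{c'}{\sqrt{\log L}}-o(1),
\end{equation}
where $c'$ depends only on $k$, $J$, $|\cX|$ and $\kappa$.

The all-zero lag vector lies in $\bar\cT_n$, so $\bar E_n(\pi)\le\sC(\sQ_{\pi,0})$. Moreover,
\begin{equation}
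\label{eq:inK}
\big(R_n(\pi),\sQ_{\pi,0}\big)=\frac1n\sum_{i=1}^n\big(I(\pi_i),\,1_{\sigma(i)}\otimes\pi_i^{\otimes(m+1)}\big)\in\mathcal{K}.
\end{equation}
A limit point of \eqref{eq:inK} as $n\to\infty$ has a uniform slot marginal and cost at most $B$, so it comes from a design. By \eqref{eq:conv} and \eqref{eq:lip}, this design satisfies \eqref{eq:mainR} and \eqref{eq:mainE} up to $c'/\sqrt{\log L}$. The bound passes to the closure $\cR$, which proves part 2. If $L_n\to\infty$, then $L$ is arbitrary, and $\cR\subseteq\cR^\star$ because $\cR^\star$ is closed. Theorem \ref{thm:main} follows.

\subsection{Other windows}
Neither Lemma \ref{lem:ach} nor \eqref{eq:conv} requires $L_n=o(n)$. This gives a description of $\cR$ for every growing window.

\begin{theorem}
\label{thm:all}
If $L_n\to\infty$, then a non-negative pair $(R,E)$ lies in $\cR$ if and only if some sequence of profiles satisfies \eqref{eq:profiles}. In particular, expurgated random codes with independent symbols approach every point of $\cR$.
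\end{theorem}
\begin{IEEEproof}
Sufficiency is Lemma \ref{lem:ach}. For necessity, choose for each $n$ a profile of cost at most $B$ that minimizes $\max\{R-R_n(\pi),\,E-\bar E_n(\pi),\,0\}$. If $(R,E)$ is achievable, this minimum tends to zero, since \eqref{eq:conv} holds for every large $L$. The minimum is $1$-Lipschitz in $(R,E)$, so the same is true on the closure.
\end{IEEEproof}

More can be said under a symmetry assumption. As in \cite{SGB}, call the sensing channel \emph{pairwise reversible} if $\int p^{1-s}p'^{\,s}$ is minimized at $s=1/2$ for any two of its output laws. All the examples above have this property.

\begin{theorem}
\label{thm:rev}
Suppose that $J=1$, the task is symmetric and the sensing channel is pairwise reversible.
\begin{enumerate}
\item If $L_n=n-1$, then $\cR$ is given by \eqref{eq:mainR} and \eqref{eq:mainE} with $U$ constant.
\item If $L_n=L$ is fixed and the channels $W_a$ do not depend on the undelayed symbol, then every $(R,E)\in\cR$ satisfies
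\[
\bigg(\max\Big\{R-\frac{|\cX|\log(L+1)}L,\,0\Big\},\ E\prod_{j=1}^{m-1}\Big(1-\frac jL\Big)\bigg)\in\cR^\star.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rev}. Part 1 and Example \ref{ex:or} show that the condition $L_n/n\to0$ cannot be dropped from Theorem \ref{thm:main}. The factor in part 2 is attained in the first setting of Example \ref{ex:binary} with $L=2$, where the alternating word has exponent $d$ rather than $d/2$. Without the assumptions of part 2, the convergence in $L$ can be logarithmically slow.

\begin{example}
\label{ex:slow}
Let $\cX=\mathbb{Z}_3$ and $k=J=1$, with no cost constraint. Put $\chi_0(0)=0$ and $\chi_0(\pm1)=\pm1$. The observation $Y_i$ is Gaussian with variance $1$. Its mean is $0$ in one class and $\sqrt{8(1+\chi_0(x_i-x_{i-\tau}))}$ in the other, and the task is to find the class. For a fixed window $L\ge2$,
\[
E_n(x^n)=1+\min_{1\le\tau\le L}\frac1n\sum_i\chi_0(x_i-x_{i-\tau}).
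\]
Since $\chi_0$ is odd, every design has exponent exactly $1$.

Now take $x_i=\lfloor3(\omega i+\phi)\rfloor\bmod3$, with $\phi$ uniform on $[0,1]$. The mean of $\chi_0(x_i-x_{i-\tau})$ is $\chi(\omega\tau)$, where $\chi$ is the piecewise linear function with $\chi(j/3)=\chi_0(j)$ for all integers $j$. Draw $\omega$ independently, with density $1/(\omega\log(9L))$ on $[1/(9L),1]$. Each full period $[j,j+1]$ contributes a positive amount to $\int\chi(u)\,du/u$. Hence, for $1\le\tau\le L$,
\[
\log(9L)\,\E[\chi(\omega\tau)]=\int_{\tau/(9L)}^{\tau}\frac{\chi(u)}u\,du\ge\int_{1/9}^1\frac{\chi(u)}u\,du=3\log\frac43-\frac13>\frac12.
\]
Concatenate about $\sqrt n$ independent blocks of this kind, each of length about $\sqrt n$. By the law of large numbers, the exponent $1+1/(2\log(9L))$ is achievable at rate zero.
\end{example}

\section{Trade-off under Neyman-Pearson Detection}
\label{sec:np}
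We now split the classes into nonempty sets $\mathcal{A}_0$ and $\mathcal{A}_1$, for instance clutter alone and clutter with a target. The sensor must decide which set contains $a$, and the delays are unknown under both hypotheses. Fix $\alpha\in(0,1)$, and consider tests whose error probability is at most $\alpha$ under every scene with class in $\mathcal{A}_0$. Let $\beta_{\alpha,n}(x^n)$ be the infimum, over such tests, of the largest error probability under a scene with class in $\mathcal{A}_1$. The region $\cR_\alpha$ is defined like $\cR$, with $\max_{x^n\in\mathcal{C}_n}\beta_{\alpha,n}(x^n)$ in place of $\varepsilon_n$.

\subsection{Neyman-Pearson exponent}
For a distribution $Q$ on $\cV$, define
\[
\sD(Q)\triangleq\min_{\theta,\theta'}\sum_{v\in\cV}Q(v)\,D\big(W_\theta(\cdot|v)\,\|\,W_{\theta'}(\cdot|v)\big),
\]
where $\theta,\theta'\in\Theta_m$ have their classes in $\mathcal{A}_0$ and $\mathcal{A}_1$, respectively.

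\begin{lemma}
\label{lem:np}
For fixed $\alpha\in(0,1)$, uniformly in $L_n$ and $x^n$ as $n\to\infty$,
\[
\frac1n\log\frac1{\beta_{\alpha,n}(x^n)}=\min_{t\in\cT_n}\sD(\sQ_{x^n,t})+O(n^{-1/3}).
\]
\end{lemma}
\begin{IEEEproof}
Let $D_0$ be the minimum on the right, and let $\delta=n^{-1/3}$. Write $p$ and $p'$ for the densities of $Y^n$ under scenes with classes in $\mathcal{A}_0$ and $\mathcal{A}_1$. As in the proof of Theorem \ref{thm:word}, $nD_0$ is the smallest of the divergences $D(p\|p')$.

Decide for $\mathcal{A}_0$ if there is a $p$ with $p(Y^n)\ge e^{n(D_0-\delta)}p'(Y^n)$ for all $p'$. Under any $p'$, this happens with probability at most $|\mathcal{A}|n^ke^{-n(D_0-\delta)}$. To bound the other error, note that the function $\mu$ in \eqref{eq:mu} has $\mu(0)=0$, $\mu'(0^+)\le-nD_0$ and $\mu''\le n\Gamma$. Markov's inequality with $s=\delta/\Gamma$ gives
\[
\Prb_p\big[p<e^{n(D_0-\delta)}p'\big]\le e^{sn(D_0-\delta)+\mu(s)}\le e^{-n\delta^2/(2\Gamma)}.
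\]
The sum of these probabilities over the polynomially many $p'$ is below $\alpha$ for large $n$.

Conversely, take a pair with $D(p\|p')=nD_0$. By Chebyshev's inequality, the event $p\le e^{n(D_0+\delta)}p'$ has probability at least $1-\Gamma/(n\delta^2)$ under $p$. Any admissible test therefore decides for $\mathcal{A}_0$ under $p'$ with probability at least $\big(1-\alpha-\Gamma/(n\delta^2)\big)e^{-n(D_0+\delta)}$.
\end{IEEEproof}

\subsection{Trade-off between rate and exponent}
\begin{theorem}
\label{thm:np}
Let $\alpha\in(0,1)$. In the setting of Section \ref{sec:setting}, if $L_n\to\infty$ and $L_n/n\to0$, then $\cR_\alpha$ consists of the non-negative pairs with
\[
R\le I(X;Z|U),\qquad E\le\sD(P_{SX_0\cdots X_m})
\]
for some design. Both parts of Theorem \ref{thm:main}, and Theorem \ref{thm:all}, hold for $\cR_\alpha$ with $\sD$ in place of $\sC$. So does Theorem \ref{thm:rev}, without the assumption of pairwise reversibility.
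\end{theorem}
\begin{IEEEproof}
The proofs of Theorems \ref{thm:main} and \ref{thm:all} use the sensing problem only through \eqref{eq:lip} and the uniform approximation in Theorem \ref{thm:word}. The function $\sD$ satisfies \eqref{eq:lip}, and Lemma \ref{lem:np} supplies the approximation. Appendix \ref{app:rev} uses reversibility only to write the exponent of a pair of scenes as a linear function of $Q$ with non-negative coefficients. This always holds for $\sD$, and the present task is symmetric.
\end{IEEEproof}

\section{Conclusion}
For a growing delay window of length $o(n)$, the exponent of a codeword depends on an unbounded number of joint types, but the optimal trade-off is single-letter and is attained by time-sharing between i.i.d.\ codes. Several questions remain. The worst-case gain of structured codewords in a fixed window lies between the orders $1/\log L$ and $1/\sqrt{\log L}$, and we do not know its true order. For windows proportional to $n$ we have a single-letter formula only in the full-window cases of Theorems \ref{thm:rev} and \ref{thm:np}. Fractional delays, a Doppler grid that grows with $n$, continuous inputs and feedback are not covered by our results.

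\appendices
\section{Proof of Theorem \ref{thm:rev}}
\label{app:rev}
By reversibility, the maximum in \eqref{eq:C} is attained at $s=1/2$. Thus $\sC(Q)$ is the minimum over $(\theta,\theta')\in\mathcal{D}$ of a linear function $\lambda_{\theta,\theta'}(Q)$ with non-negative coefficients. Since the task is symmetric, any injective relabeling of a pair in $\mathcal{D}$ is a conflicting pair. By \eqref{eq:mu},
\begin{equation}
\label{eq:anyorder}
\lambda_{\theta,\theta'}(\sQ_{x^n,t})\ge E_n(x^n)
\end{equation}
whenever $t_0=0$ and $t_1,\ldots,t_m$ are distinct elements of $\{1,\ldots,L_n\}$, in any order. Let $(R,E)$ be achievable, so that $E_n(x^n)\ge E-o(1)$ for every codeword.

\emph{Part 1.} Since $J=1$, the type $\sQ_{x^n,t}$ is unchanged when a constant is added to all lags modulo $n$. As $L_n=n-1$, the bound \eqref{eq:anyorder} then holds for every $t$ whose entries are distinct modulo $n$. These vectors form a fraction $1-O(1/n)$ of $\{0,\ldots,n-1\}^{m+1}$. The average of $\sQ_{x^n,t}$ over this whole set is $P^{\otimes(m+1)}$, where $P$ is the type of $x^n$ and the trivial slot index is omitted. By linearity and non-negativity,
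\[
\sC(P^{\otimes(m+1)})\ge(1-O(1/n))E_n(x^n)\ge E-o(1).
\]
Lemma \ref{lem:rate}, with $\nu$ uniform on all $n$ lags, provides a codeword whose type has $I(P)\ge R-o(1)$. A limit point of these types proves the converse. Achievability is Lemma \ref{lem:ach} with a constant profile.

\emph{Part 2.} Let $\nu$ be uniform on $\{1,\ldots,L\}$. By Lemma \ref{lem:rate}, some codeword has a moving average $\pi=\sA_\nu x^n$ with
\[
R_n(\pi)\ge R-\frac{|\cX|\log(L+1)}L-o(1).
\]
The coefficients of $\lambda_{\theta,\theta'}$ do not depend on $\xi_0$. Hence $\lambda_{\theta,\theta'}(\sQ_{\pi,0})$ is the average of $\lambda_{\theta,\theta'}(\sQ_{x^n,t})$ over all $t$ with $t_0=0$ and $(t_1,\ldots,t_m)\in\{1,\ldots,L\}^m$. The lags are distinct for a fraction $\gamma=\prod_{j=1}^{m-1}(1-j/L)$ of these vectors. From \eqref{eq:anyorder} we get $\sC(\sQ_{\pi,0})\ge\gamma E-o(1)$. A limit point of \eqref{eq:inK} gives the required design.

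In both parts the bounding region is closed, so the conclusions extend from achievable pairs to $\cR$.

\end{document}
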